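\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\smat}{smat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of Global Optimality for Single-Timescale Actor-Critic\\ on the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
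Actor-critic methods are hard to analyze when the actor and the critic move at comparable speeds. Chen, Duan and Zhao showed that, on the linear quadratic regulator (LQR), the single-sample single-timescale method converges to the global optimum at rate $\cO(T^{-1/2})$ if its iterates stay in a bounded, uniformly stable class. We give a short, self-contained proof of their theorem. In a norm fixed by the optimal policy, a natural gradient step points toward the optimal gain. The theorem then follows by expanding two squares and adding them, with no descent lemma, no gradient domination and no system of inequalities to solve. The same computation bounds the last iterate, and gives the rate $\cO(1/T)$ for decreasing stepsizes.
\end{abstract}

\section{Introduction}

An actor-critic (AC) method improves a policy while it is still learning that policy's value. In the single-sample single-timescale version, each transition triggers one update of the critic and one of the actor, and the ratio of the two stepsizes is constant. The critic thus follows a moving target, and its error feeds back into the motion of that target.

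Chen, Duan and Zhao \cite{CDZ} analyzed this method on the time-average LQR problem. Their theorem bounds the errors of the cost estimator, the critic and the actor by $\cO(T^{-1/2})$. The proof computes the temporal difference (TD) matrix with symmetric Kronecker products and develops perturbation bounds and a descent inequality for the cost. It then solves three coupled inequalities between time averages, and finally applies gradient domination. For a different, multi-sample critic, Zhou and Lu \cite{ZL} handle the coupling with one Lyapunov function. They too measure the actor by its cost, which is nonconvex, and so they too need a descent inequality and gradient domination. We ask:

\emph{Can the actor be analyzed like gradient descent on a strongly convex function, through its distance to the optimum?}

It can. Let $J(K)$ be the cost of the gain $K$, let $E_K$ be its natural gradient, and let $K^*$ be optimal. Measure gains in the inner product $\langle\cdot,\cdot\rangle_*$ weighted by the state covariance of $K^*$. Then every stabilizing $K$ satisfies
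\begin{equation}\label{eq:key}
2\langle K-K^*,E_K\rangle_*\ \ge\ J(K)-J(K^*)+\sigma_{\min}(R)\,\|K-K^*\|_*^2 ,
\end{equation}
where $R$ is the control cost matrix. The last term absorbs the coupling with the critic. The cost gap is left over, and it is bounded when the squared distances telescope. Table~\ref{tab} compares the approaches.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
Reference & Critic & Actor analysis & Coupling\\ \hline
\cite{ZL} & multi-sample & descent and gradient domination & cost gap plus squared error\\
\cite{CDZ} & single-sample & descent and gradient domination & three coupled inequalities\\
This paper & single-sample & expanding a square, using \eqref{eq:key} & sum of two squares\\ \hline
\end{tabular}
\caption{Analyses of single-timescale AC for LQR. Each assumes that the iterates stay bounded and uniformly stable.}\label{tab}
\end{table}

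The contributions are the following.

$\bullet$ We prove all three bounds of \cite[Theorem~1]{CDZ}, for the same algorithm and stepsizes and under the same assumption. No lemma of that paper is used. From outside we need only textbook facts on the Lyapunov and Riccati equations and on Gaussian moments.

$\bullet$ We replace the computation of the TD matrix $A_K$ by a variance bound. This also repairs a step in \cite{CDZ}, where $z^\top A_Kz\ge\mu\|z\|^2$ is deduced from $\sigma_{\min}(A_K)\ge\mu$. That implication fails for nonsymmetric matrices, as a rotation by a right angle shows. We bound the quadratic form directly.

$\bullet$ A few more lines give last-iterate bounds. With stepsizes of order $1/t$, still in constant ratio, they lower the sample complexity from $\cO(\epsilon^{-2})$ to $\cO(\epsilon^{-1})$.

\subsection{Related Work}

The individual ingredients below have precedents. What we add is their combination into a short proof for this algorithm.

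\textbf{Actor-critic methods.} The coupled inequalities of \cite{CDZ} are in the style of the small-gain analysis of \cite{OG}. Adding the actor's error to the critic's tracking error is an established device \cite{ZDR,ZL}. For coupled stochastic approximation with one-point strongly monotone increments, Shen and Chen \cite{SC} and Huang et al.\ \cite{HWML} obtain the rate $\cO(1/t)$ on a single timescale. Our drift computation follows this pattern, and \eqref{eq:key} is what places LQR within it. Using stationarity to show that the TD matrix is positive, and rescaling the average-cost coordinate, go back to Tsitsiklis and Van Roy \cite{TV}. The Dirichlet-form view of TD appears in \cite{Oll,LO}.

\textbf{RL algorithms for LQR.} Inequality \eqref{eq:key} comes from the cost-difference formula of Fazel et al.\ \cite{FGKM}, used for time-average cost in \cite{YCHW}. Those papers go on to complete a square and obtain gradient domination, while we stop one step earlier. Weighting by the optimal policy's state distribution is the idea behind Lan's generalized monotonicity for finite Markov decision processes \cite{Lan}. Shakeri, Baranyi and Mesbahi \cite{SBM} prove a star-convexity inequality of the same kind for gain-scheduled LQR. Sample complexity $\tilde\cO(\epsilon^{-1})$ is known for other model-free algorithms \cite{ZL,JKL,ZD}. Na and Lee \cite{NL} prove stability and convergence of a single-loop iteration with exact Bellman updates, which does not cover sampling.

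\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The map $\svec$ is the usual linear isometry from symmetric matrices with the Frobenius norm to vectors, and $\smat$ is its inverse. Superscripts $21$ and $22$ denote blocks of a $(d+k)\times(d+k)$ matrix.

\section{Preliminaries}

\subsection{The Linear Quadratic Regulator}

The state $x\in\R^d$ and the action $u\in\R^k$ determine the next state and the running cost:
\[
x'=Ax+Bu+\varepsilon,\quad \varepsilon\sim\mathcal N(0,D_0),\qquad C(x,u)=x^\top Qx+u^\top Ru .
\]
Here $Q,R,D_0\succ0$ and $(A,B)$ is stabilizable. Fix $\sigma>0$. A gain $K\in\R^{k\times d}$ defines the policy $\pi_K(\cdot|x)=\mathcal N(-Kx,\sigma^2I)$, and is \emph{stabilizing} if $\rho(A-BK)<1$. In that case the Lyapunov equations
\begin{equation}\label{eq:lyap}
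\begin{aligned}
D_K&=D_0+\sigma^2BB^\top+(A-BK)D_K(A-BK)^\top,\\
P_K&=Q+K^\top RK+(A-BK)^\top P_K(A-BK)
\end{aligned}
\end{equation}
have unique solutions, both positive definite, and $\rho_K=\mathcal N(0,D_K)$ is the stationary state distribution.

Let $\E^K$ denote expectation over a stationary transition: $x\sim\rho_K$, $u\sim\pi_K(\cdot|x)$, $x'$ as above, and $u'\sim\pi_K(\cdot|x')$. The pairs $(x,u)$ and $(x',u')$ then have the same law. The time-average cost is $J(K)=\E^KC(x,u)$.

\subsection{Actor-Critic for the Linear Quadratic Regulator}

For stabilizing $K$, put
\[
\Omega_K=\diag(Q,R)+[A\ \ B]^\top P_K[A\ \ B],\qquad
\omega_K^*=\svec(\Omega_K),\qquad
E_K=\Omega_K^{22}K-\Omega_K^{21}.
\]
The critic estimates $\omega_K^*$, and the actor follows an estimate of the natural gradient $E_K$. With the features $\phi(x,u)=\svec(\vartheta\vartheta^\top)$, where $\vartheta=(x^\top,u^\top)^\top$, define
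\[
q_K(x,u)=\phi(x,u)^\top\omega_K^*=C(x,u)+(Ax+Bu)^\top P_K(Ax+Bu).
\]
By the Riccati equation \cite{AM}, the optimal gain $K^*$ is stabilizing and equals $(R+B^\top P_{K^*}B)^{-1}B^\top P_{K^*}A$. Equivalently, $E_{K^*}=0$.

The next lemma is standard \cite{FGKM,YCHW}. Appendix~\ref{app:lemmas} obtains all of it from one calculation.

\begin{lemma}[Bellman equation and cost difference]\label{lem:bellman}
Let $K$ and $K'$ be stabilizing and let $\Delta=K-K'$. Then $J(K)=\Tr(P_KD_0)+\sigma^2\Tr\Omega_K^{22}$, and
\begin{gather}
\E^K\big[C(x,u)-J(K)+q_K(x',u')-q_K(x,u)\,\big|\,x,u\big]=0,\label{eq:bellman}\\
J(K)-J(K')=\E_{x\sim\rho_{K'}}\big[2(\Delta x)^\top E_Kx-(\Delta x)^\top\Omega_K^{22}\Delta x\big].\label{eq:diff}
\end{gather}
\end{lemma}

On gains we use the inner product
\[
\langle M,N\rangle_*=\E_{x\sim\rho_{K^*}}[(Mx)^\top Nx]=\Tr(MD_{K^*}N^\top).
\]
Since $\Omega_K^{22}\succeq R$, taking $K'=K^*$ in \eqref{eq:diff} proves \eqref{eq:key}.

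\section{Single-sample Single-timescale Actor-Critic}

Algorithm~\ref{alg} is the algorithm of \cite{CDZ}. In it, $\proj_s$ is the Euclidean projection onto the centered ball of radius $s$, and
\[
\hat E(K,\omega)=\smat(\omega)^{22}K-\smat(\omega)^{21},\qquad\text{so that}\qquad \hat E(K,\omega_K^*)=E_K .
\]

\begin{algorithm}[H]
\caption{Single-sample single-timescale AC for LQR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K_0,\omega_0,\eta_0$; stepsizes $\alpha_t,\beta_t,\gamma_t$; radii $\bar\eta,\bar\omega$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh stationary transition $(x_t,u_t,x_t',u_t')$ under $K_t$, and observe $C_t=C(x_t,u_t)$.
\STATE $\delta_t=C_t-\eta_t+\big(\phi(x_t',u_t')-\phi(x_t,u_t)\big)^\top\omega_t$
\STATE $\eta_{t+1}=\proj_{\bar\eta}\big(\eta_t+\gamma_t(C_t-\eta_t)\big)$
\STATE $\omega_{t+1}=\proj_{\bar\omega}\big(\omega_t+\beta_t\delta_t\phi(x_t,u_t)\big)$
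\STATE $K_{t+1}=K_t-\alpha_t\hat E(K_t,\omega_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We keep the standing assumption of \cite{CDZ}, in the form in which their proof uses it.

\begin{assumption}\label{ass}
The iterates $K_t$ lie in a class $\K$ of gains with $\|K\|\le\bar K$ and $\rho(A-BK)\le\lambda$, for constants $\bar K<\infty$ and $\lambda<1$.
\end{assumption}

\begin{lemma}[Regularity]\label{lem:reg}
The maps $K\mapsto D_K,\ J(K),\ \omega_K^*,\ E_K$ are bounded and Lipschitz on $\K\cup\{K^*\}$.
\end{lemma}

As in \cite{CDZ}, the radii are chosen so that the balls contain the targets: $\bar\eta\ge\sup_{\K}J(K)$ and $\bar\omega\ge\sup_{\K}\|\omega_K^*\|$. Both suprema are finite by Lemma~\ref{lem:reg}.

\section{Main Theory}

The constants $\bar c$, $H$ and $\mu$ below depend only on the LQR data, $\sigma$, $\K$, the radii and the initial point. They are specified in Appendix~\ref{app:main}.

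\begin{theorem}\label{thm}
Let $0<c\le\bar c$ and $T\ge1$. Run Algorithm~\ref{alg} with $\alpha_t=c/\sqrt T$ and $\beta_t=\gamma_t=1/\sqrt T$. Under Assumption~\ref{ass},
\begin{gather*}
\frac1T\sum_{t=0}^{T-1}\E\big(\eta_t-J(K_t)\big)^2\le\frac{H}{\sqrt T},\qquad
\frac1T\sum_{t=0}^{T-1}\E\|\omega_t-\omega_{K_t}^*\|^2\le\frac{H}{\sqrt T},\\
\min_{0\le t<T}\E[J(K_t)-J(K^*)]\le\frac1T\sum_{t=0}^{T-1}\E[J(K_t)-J(K^*)]\le\frac{H}{c\sqrt T}.
\end{gather*}
\end{theorem}

This is the main theorem of \cite{CDZ}. The proof also controls the final iterate.

\begin{corollary}\label{cor}
Let $0<c\le\bar c$, $\alpha_t=c\beta_t$, $\gamma_t=\beta_t$ and $\nu=\frac12\min\{c\,\sigma_{\min}(R),\mu\}$. Under Assumption~\ref{ass},
\[
\E\Big[\big(\eta_T-J(K_T)\big)^2+\|\omega_T-\omega_{K_T}^*\|^2+J(K_T)-J(K^*)\Big]
\]
is $\cO(T^{-1/2})$ if $\beta_t=1/\sqrt T$. It is $\cO(1/T)$ if $\beta_t=2/(\nu(t+t_0))$ for a fixed $t_0\ge2$.
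\end{corollary}

\subsection{Proof Sketch}

We treat the cost estimator and the critic as one vector. Let $b_t$ be its distance to its current target, and let $a_t=\|K_t-K^*\|_*$. The Supplementary Material carries out the following steps in full.

\textbf{Step 1: Cost estimation and critic error analysis.} By stationarity, the quadratic form of the TD matrix is half the mean squared increment of a quadratic function. The fresh Gaussian noise bounds this from below. So a TD step removes a multiple of $\beta_tb_t^2$ from $b_t^2$, while the target moves by only $\cO(\alpha_t(a_t+b_t))$.

\textbf{Step 2: Actor error analysis.} By \eqref{eq:key}, an actor step removes $\alpha_t$ times the cost gap, and a multiple of $\alpha_ta_t^2$, from $a_t^2$. The critic's error adds back $\cO(\alpha_ta_tb_t)$.

\textbf{Step 3: Global convergence analysis.} In $a_t^2+b_t^2$ the cross terms are absorbed when $c$ is small, and the resulting inequality telescopes.

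\section{Conclusion and Discussion}

Once the actor is measured by a suitably weighted distance to $K^*$, global convergence of single-timescale AC on LQR follows from one drift inequality. We retain two idealizations of \cite{CDZ}: samples come from the stationary distribution, and the iterates are assumed to stay in $\K$. Nothing in the algorithm enforces the second. Remark~\ref{rem:stop} states what the proof gives up to the first exit from $\K$. We do not bound the probability of such an exit.

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proof of the Main Theorem}\label{app:main}

Throughout, $\gamma_t=\beta_t>0$, $\alpha_t=c\beta_t$ and $r=\sigma_{\min}(R)$. Write $\theta=(\eta,\omega)$ and $\theta_K^*=(J(K),\omega_K^*)$. For a transition $(x,u,x',u')$, abbreviate $C=C(x,u)$, $\phi=\phi(x,u)$ and $\phi'=\phi(x',u')$, and let
\[
g(\theta)=\big(C-\eta,\ \delta\phi\big),\qquad \delta=C-\eta+(\phi'-\phi)^\top\omega .
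\]
Lines 5 and 6 of Algorithm~\ref{alg} read $\theta_{t+1}=\Pi(\theta_t+\beta_tg_t)$. Here $g_t$ is $g(\theta_t)$ evaluated at the $t$-th transition, and $\Pi=(\proj_{\bar\eta},\proj_{\bar\omega})$.

\subsection{Cost estimation and critic error analysis}

For $\kappa\ge1$, give pairs $(y,z)$ the inner product with norm $\|(y,z)\|_\kappa^2=\kappa y^2+\|z\|^2$. The map $\Pi$ is nonexpansive in this norm because both of its components are nonexpansive. It fixes $\theta_K^*$ for every $K\in\K$.

\begin{lemma}[Monotonicity of the TD update]\label{lem:td}
There are $\mu\in(0,1]$ and $\kappa\ge1$ such that, for all $K\in\K$ and all $\theta$,
\[
2\,\E^K\langle\theta-\theta_K^*,\,g(\theta)\rangle_\kappa\le-\mu\|\theta-\theta_K^*\|_\kappa^2 .
\]
\end{lemma}

Fix these $\mu$ and $\kappa$. Let $\cF_t$ be generated by the transitions before step $t$, and put
\[
a_t=\|K_t-K^*\|_*,\qquad e_t=\theta_t-\theta_{K_t}^*,\qquad b_t=\|e_t\|_\kappa,\qquad \hat E_t=\hat E(K_t,\omega_t).
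\]
There is a constant $\ell\ge1$, independent of $t$ and of the stepsizes, such that
\begin{gather}
\|\theta_{K_t}^*-\theta_{K_{t+1}}^*\|_\kappa\le\ell\|K_t-K_{t+1}\|_*,\qquad
\|E_{K_t}\|_*\le\ell a_t,\qquad
\|\hat E_t-E_{K_t}\|_*\le\ell b_t,\label{eq:lip}\\
\|\hat E_t\|_*\le\ell,\qquad \E\big[\|g_t\|_\kappa^2\,\big|\,\cF_t\big]\le\ell^2.\label{eq:bdd}
\end{gather}
Indeed, the first two bounds in \eqref{eq:lip} follow from Lemma~\ref{lem:reg} and $E_{K^*}=0$. The third holds because $\hat E(K,\omega)$ is linear in $\omega$ and $K_t$ is bounded. The projections keep $\theta_t$ bounded, which gives the first bound in \eqref{eq:bdd}. For the second, $\|g_t\|_\kappa^2$ is a fixed polynomial in $\theta_t$ and the transition. Given $\cF_t$, the transition is a centered Gaussian vector, and its covariance is bounded by Lemma~\ref{lem:reg}.

The target moves by $\xi_t=\theta_{K_t}^*-\theta_{K_{t+1}}^*$. By \eqref{eq:lip} and \eqref{eq:bdd},
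\[
\|\xi_t\|_\kappa\le\ell\alpha_t\|\hat E_t\|_*\le\ell^2\alpha_t\min\{1,\ a_t+b_t\}.
\]
Since $\Pi$ is nonexpansive and fixes $\theta^*_{K_{t+1}}$,
\[
b_{t+1}^2\le\|e_t+\beta_tg_t+\xi_t\|_\kappa^2
\le b_t^2+2\beta_t\langle e_t,g_t\rangle_\kappa+2b_t\|\xi_t\|_\kappa+2\beta_t^2\|g_t\|_\kappa^2+2\|\xi_t\|_\kappa^2 .
\]
Taking conditional expectations and applying Lemma~\ref{lem:td} gives
\begin{equation}\label{eq:critic}
\E[b_{t+1}^2\,|\,\cF_t]\le b_t^2-\mu\beta_tb_t^2+2\ell^2\alpha_tb_t(a_t+b_t)+2\ell^2\beta_t^2+2\ell^4\alpha_t^2 .
\end{equation}

\subsection{Actor error analysis}

Let $G_t=J(K_t)-J(K^*)\ge0$. Expand the square, write $\hat E_t=E_{K_t}+(\hat E_t-E_{K_t})$, and use \eqref{eq:key}, \eqref{eq:lip} and \eqref{eq:bdd}:
\begin{equation}\label{eq:actor}
\begin{aligned}
a_{t+1}^2&=a_t^2-2\alpha_t\langle K_t-K^*,\hat E_t\rangle_*+\alpha_t^2\|\hat E_t\|_*^2\\
&\le a_t^2-\alpha_t(G_t+ra_t^2)+2\ell\alpha_ta_tb_t+\ell^2\alpha_t^2 .
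\end{aligned}
\end{equation}

\subsection{Global convergence analysis}

Set
\[
V_t=a_t^2+b_t^2,\qquad \bar c=\frac{\mu}{4\ell^2+16\ell^4/r}\le1,\qquad H=\frac{2(V_0+5\ell^4)}{\mu}.
\]

\begin{proof}[Proof of Theorem~\ref{thm}]
Add \eqref{eq:critic} and \eqref{eq:actor}. The terms containing $a_tb_t$ total at most
\[
4\ell^2\alpha_ta_tb_t\le\alpha_t\Big(\frac r2a_t^2+\frac{8\ell^4}{r}b_t^2\Big).
\]
Since $c\le\bar c$, we have $\alpha_t(2\ell^2+8\ell^4/r)\le\mu\beta_t/2$ and $\alpha_t\le\beta_t$. Therefore
\begin{equation}\label{eq:drift}
\E[V_{t+1}\,|\,\cF_t]\le V_t-\beta_t\Big(cG_t+\frac{cr}2a_t^2+\frac\mu2b_t^2\Big)+5\ell^4\beta_t^2 .
\end{equation}
Now put $\beta_t=1/\sqrt T$, take expectations, sum over $t<T$, and use $V_T\ge0$:
\[
\frac1T\sum_{t=0}^{T-1}\E\Big[cG_t+\frac\mu2b_t^2\Big]\le\frac{V_0+5\ell^4}{\sqrt T}.
\]
All three bounds follow, because $b_t^2\ge(\eta_t-J(K_t))^2+\|\omega_t-\omega_{K_t}^*\|^2$ and $\mu\le1$.
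\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:key} and \eqref{eq:lip}, $G_T\le2\ell a_T^2$, so it suffices to bound $\E V_T$. Inequality \eqref{eq:drift} holds for arbitrary positive $\beta_t$, and gives
\[
\E V_{t+1}\le(1-\nu\beta_t)\E V_t+5\ell^4\beta_t^2 .
\]
For $\beta_t=1/\sqrt T$, iterating yields $\E V_T\le e^{-\nu\sqrt T}V_0+5\ell^4/(\nu\sqrt T)$.

For $\beta_t=2/(\nu n)$ with $n=t+t_0$, let $H'=\max\{t_0V_0,\,20\ell^4/\nu^2\}$. Then $\E V_t\le H'/n$ by induction, since $(1-2/n)H'/n+H'/n^2\le H'/(n+1)$.
\end{proof}

\section{Proof of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
The equation for $P_K$ in \eqref{eq:lyap} says that $q_K(x,-Kx)=x^\top P_Kx$. Adding the exploration noise to an action raises the mean of $q_K$ by $\sigma^2\Tr\Omega_K^{22}$. Put $j=\Tr(P_KD_0)+\sigma^2\Tr\Omega_K^{22}$. For $u'\sim\pi_K(\cdot|x')$, averaging over $u'$ and then over $x'$ gives
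\begin{equation}\label{eq:one}
\E[q_K(x',u')\,|\,x,u]=(Ax+Bu)^\top P_K(Ax+Bu)+j=q_K(x,u)-C(x,u)+j .
\end{equation}
Average \eqref{eq:one} over $x\sim\rho_{K'}$ and $u\sim\pi_{K'}(\cdot|x)$. Then $x'\sim\rho_{K'}$ as well, and the exploration terms on the two sides cancel, leaving
\[
j-J(K')=\E_{x\sim\rho_{K'}}\big[q_K(x,-Kx)-q_K(x,-K'x)\big].
\]
The choice $K'=K$ shows that $j=J(K)$, so \eqref{eq:one} is \eqref{eq:bellman}. To obtain \eqref{eq:diff}, take $w=\Delta x$ in the expansion
\[
q_K(x,-Kx)-q_K(x,-Kx+w)=2w^\top E_Kx-w^\top\Omega_K^{22}w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
On the open set of stabilizing gains, \eqref{eq:lyap} consists of nonsingular linear systems whose coefficients are polynomials in $K$. By Cramer's rule, $D_K$ and $P_K$ are smooth there, and hence so are $J(K)$, $\omega_K^*$ and $E_K$. The spectral radius is continuous, so the closure of $\K\cup\{K^*\}$ is a compact subset of this open set. A smooth map is bounded and Lipschitz on any compact subset of its domain: use the mean value inequality for nearby points and boundedness for the others.
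\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:td}]
Write $\theta-\theta_K^*=(y,z)$, $f=\phi^\top z$ and $f'=\phi'^\top z$. Then
\[
\delta=\big[C-J(K)+q_K(x',u')-q_K(x,u)\big]-y-(f-f'),
\]
and by \eqref{eq:bellman} the bracket has mean zero given $(x,u)$. Also $\E^K(C-\eta)=-y$. Hence
\begin{equation}\label{eq:mean}
\E^K\langle\theta-\theta_K^*,g(\theta)\rangle_\kappa=-\kappa y^2-y\,\E^Kf-\E^K[f(f-f')].
\end{equation}
Since $f$ and $f'$ have the same law, and $f$ is a function of $(x,u)$,
\[
\E^K[f(f-f')]=\tfrac12\E^K(f-f')^2\ge\tfrac12\E^K\Var(f'\,|\,x,u).
\]
Given $(x,u)$, the vector $(x',u')$ is Gaussian with some mean $m$ and with covariance
\[
W=S\diag(D_0,\sigma^2I)S^\top,\qquad S=\begin{bmatrix}I&0\\-K&I\end{bmatrix}.
\]
As $\|S^{-1}\|\le1+\bar K$, we have $W\succeq sI$ with $s=\min\{1,\sigma^2,\sigma_{\min}(D_0)\}/(1+\bar K)^2$. Now $f'$ is the quadratic form in $(x',u')$ with matrix $Z=\smat(z)$. The formula for the variance of a Gaussian quadratic form gives
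\[
\Var(f'\,|\,x,u)=2\|W^{1/2}ZW^{1/2}\|_F^2+4m^\top ZWZm\ge2s^2\|z\|^2 .
\]
Thus, with $\mu=s^2\le1$,
\begin{equation}\label{eq:pd}
\E^K[f(f-f')]\ge\mu\|z\|^2 .
\end{equation}
By Lemma~\ref{lem:reg} there is $M\ge1$ with $\|\E^K\phi\|\le M$ on $\K$. Take $\kappa=M^2/\mu$. Then
\[
|y\,\E^Kf|\le M|y|\,\|z\|\le\tfrac12(\kappa y^2+\mu\|z\|^2).
\]
So \eqref{eq:mean} is at most $-\frac12(\kappa y^2+\mu\|z\|^2)\le-\frac\mu2\|(y,z)\|_\kappa^2$.
\end{proof}

The proof is now complete. The remarks below are not used in it.

\begin{remark}[The critic's target]
The TD matrix is $A_K=\E^K[\phi(\phi-\phi')^\top]$, and \eqref{eq:pd} says that $z^\top A_Kz\ge\mu\|z\|^2$. Together with \eqref{eq:bellman}, this shows that $\omega_K^*$ is the unique solution of $A_K\omega=\E^K[(C-J(K))\phi]$. Our target is therefore the one in \cite{CDZ}.
\end{remark}

\begin{remark}[Size of the constants]
Let $\Gamma$ be the supremum of $\sum_{i\ge0}\|(A-BK)^i\|^2$ over $\K\cup\{K^*\}$. It is finite, because each sum is at most $\Tr D_K/\sigma_{\min}(D_0)$. If $F$ is one of these closed-loop matrices or its transpose, the solution of $Y=X+F^\top YF$ satisfies $\|Y\|\le\Gamma\|X\|$. This applies to $D_K$ and $P_K$. It also applies to $P_K-P_{K'}$, with $F=A-BK'$ and $X=\Delta^\top E_K+E_K^\top\Delta-\Delta^\top\Omega_K^{22}\Delta$. Consequently $\ell$, $H$ and $1/\bar c$ can be taken polynomial in $\Gamma$, $\bar K$, $\|K^*\|$, the dimensions, the radii, $\|\theta_0\|$, the norms of the data, and $\sigma$, $1/\sigma$, $1/r$, $1/\sigma_{\min}(D_0)$.
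\end{remark}

\begin{remark}[Stopping at the first exit]\label{rem:stop}
Suppose only that $K_0\in\K$, and stop the algorithm at the first time $\tau$ with $K_\tau\notin\K$. Since $K_{t+1}$ is $\cF_t$-measurable, the event $\{\tau>t+1\}$ belongs to $\cF_t$, and \eqref{eq:drift} holds on it. Multiply \eqref{eq:drift} by its indicator and use $\mathbf 1\{\tau>t+1\}V_t\le\mathbf 1\{\tau>t\}V_t$. The sum telescopes as before. So the three time-average bounds of Theorem~\ref{thm} hold with no assumption on the trajectory, once the factor $\mathbf 1\{\tau>t+1\}$ is inserted in the $t$-th expectation.
\end{remark}

\end{document}
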